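\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}

\title{Gaussian Students Are Near-Optimal at Every Size\\ for Distilling Gaussian Teachers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian distillation models an ensemble as a Gaussian process and compresses it into a smaller one. However, a small student cannot identify its teacher, so its best prediction is a mixture of Gaussian distributions, which can be far from Gaussian. We prove that restricting the student to be Gaussian nevertheless costs little. Suppose that the teacher is a nondegenerate Gaussian distribution on finitely many design points, with a random mean and covariance satisfying an integrability condition. If any student stores $s$ nats and has expected Kullback--Leibler (KL) divergence $D$ from the teacher, then some Gaussian student stores at most $s+44D+9$ nats and has expected divergence at most $D$. The constants do not depend on the dimension, the spectrum or the distribution of the teacher, and a term linear in $D$ is necessary. Storage means the entropy of the stored code. The codebook may depend on the distribution of the teacher, and computation is not restricted. For teachers with Wishart covariance, we determine the smallest possible student to leading order and show that a Gaussian student with a factor-structured covariance attains it. We also give consequences for finite ensembles and for Bayesian updating after one distillation.
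\end{abstract}

\section{Introduction}

An ensemble of deep neural networks (DNNs) expresses uncertainty through the variation among its members \cite{lakshmi}. Storing every member is expensive, and many ways of compressing this variation have been proposed. The student may be a multi-head network \cite{hydra}, a Dirichlet distribution \cite{malinin} or a flow \cite{edfm}. Park et al.\ \cite{park} regard the members as realizations of a Gaussian process and use another Gaussian process, the deep latent factor (DLF) model, as the student. They call this approach \emph{Gaussian distillation}, and they report that it compares favorably with the alternatives.

Their theory shows that a growing Gaussian student converges to a Gaussian teacher. It leaves open what a student should look like when it is too small to reproduce the teacher, which is the situation that motivates distillation.

The answer is unclear even for an exactly Gaussian teacher. Many teachers are compressed to the same stored parameters, and the best prediction given those parameters is the mixture of all of them. A flexible generative student can represent this mixture. A Gaussian student can match only its first two moments, and the resulting loss is unbounded.

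This paper shows that the loss can be removed completely by storing slightly more. The additional storage is proportional to the KL divergence of the competing student, whatever the size of that student and the dimension. In the example of Section~\ref{sec:wishart}, with $m$ design points, the student has size of order $m^2$ and the addition is of order $m$.

We obtain the following results, all for Gaussian teachers and with size measured by the entropy of the stored code.
\begin{itemize}
\item Every student of size $s$ and KL risk $D$ is matched by a Gaussian student of size at most $s+44D+9$. The coefficient of $D$ cannot be less than one.
\item If the competing student is computed from $n$ ensemble members, then $O(1/\varepsilon)$ further members give a Gaussian distribution with risk at most $(1+\varepsilon)D$ in R\'enyi divergence of any fixed order below one.
\item For a DLF teacher with independent Gaussian loadings and at least as many factors as design points, we find the leading term of the optimal size over all students.
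\item A single Gaussian student, used as a prior, competes in log loss with the original student for every likelihood and every amount of new data.
\end{itemize}

\section{Preliminaries}

\subsection{Teachers and students}\label{sec:setup}

Fix $m$ design points. The predictions of one ensemble member at these points form a vector $f\in\R^m$. For multivariate outputs, all coordinates are stacked. A \emph{teacher} is a pair $T=(\mu,\Sigma)$ with $\Sigma$ positive definite, and its \emph{members} are independent draws from $\gamma_T=\cN(\mu,\Sigma)$. This covers the noisy DLF model of \cite{park} and nondegenerate Gaussian process posteriors.

The teacher varies with the task and the training data, so we let $T$ be random with distribution $\pi$. Throughout the paper we assume that
\begin{equation}\label{eq:int}
\E\,\KL\big(\gamma_T\,\|\,\cN(0,\Id_m)\big)<\infty .
\end{equation}
No bound depends on the value of this expectation.

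A \emph{student} consists of a discrete random variable $M$, jointly distributed with $T$, and a distribution $Q_M$ on $\R^m$ for each value of $M$. We call $M$ the code. It may be computed from the teacher, its members, the training data or independent randomness. The \emph{size} and the \emph{risk} of the student are
\[
H(M)\qquad\text{and}\qquad \E\,\KL(\gamma_T\,\|\,Q_M),
\]
where $H$ is the Shannon entropy in nats. For example, a network whose trained weights occupy $b$ bits has size at most $b\log2$, whatever its architecture. The student is \emph{Gaussian} if every $Q_M$ is Gaussian. The map $M\mapsto Q_M$ is fixed before the teacher is drawn and may depend on $\pi$.

\subsection{Review of related results}

\subsubsection{Gaussian students}

Sparse variational and low-rank approximations of Gaussian processes come with KL guarantees \cite{burt,daskalakis}, and \cite{park} gives a Hellinger rate for the DLF model. Choosing the best Gaussian codebook is a Bregman clustering problem \cite{banerjee,davis}. These works do not compare Gaussian students with arbitrary students of the same size.

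\subsubsection{Unrestricted students}

With unrestricted $Q_M$, the smallest risk for a given code is the conditional mutual information $I(T;f\mid M)$, where $f$ is a fresh member. Hence distillation is an information bottleneck problem \cite{tishby}. Its classical Gaussian solution \cite{chechik} requires $(T,f)$ to be jointly Gaussian, which excludes a random covariance.

Lower bounds against all small-memory learners are known for regression with isotropic Gaussian inputs \cite{ssv,openai1,openai2}. They concern the order of the number of observations needed to reach a given accuracy.

\section{Optimality of Gaussian distillation}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:int}. For every student of size $s$ and risk $D$, there is a Gaussian student of size at most $s+44D+9$ and risk at most $D$.
\end{theorem}

The code of the Gaussian student consists of the original code and a supplement computed from $T$ and independent randomness. The supplement cannot be made sublinear in $D$.

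\begin{proposition}\label{prop:sharp}
For every integer $J\ge2$ and every $\eta>0$, there is a distribution of teachers with $m=1$ that satisfies \eqref{eq:int} and has the following property. Some student of size $0$ has risk at most $\log J$, while every Gaussian student with risk at most $\log J$ has size at least $\log J-\eta$.
\end{proposition}

\paragraph{Idea of the proof}
Consider centered teachers, and charge $\lambda$ units of risk for each nat of information that the supplement carries about $T$. We compare two operations.

The first reveals two members. This is worthwhile when they are informative about a third member. The second draws two teachers independently from the posterior given those members and averages their covariances. When the first operation is not worthwhile, Lemma~\ref{lem:sum} shows that averaging barely increases the entropy of a member. The inequality in that lemma has no dimension term.

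A message about the average carries, up to a controlled correction, at most half as much information about either teacher. Averaging therefore reduces the problem at price $\lambda$ to the same problem at price $\lambda/2$. The losses along the resulting sequence of problems are summable, and at price zero the teacher can be stored to arbitrary accuracy.

\subsection{Finitely many ensemble members}

The supplement in Theorem~\ref{thm:main} uses the teacher itself. If only members are available, a number of additional members that does not depend on $m$ gives a slightly weaker guarantee. For $0<\alpha<1$ and densities $p,q$, let
\[
\mathrm{R}_\alpha(p\,\|\,q)=-\frac{1}{1-\alpha}\log\int p^{\alpha}q^{1-\alpha}
\]
be the R\'enyi divergence. It increases to the KL divergence as $\alpha\uparrow1$.

\begin{theorem}\label{thm:members}
Assume \eqref{eq:int}, and suppose that the code of a student with risk $D$ is computed from $n$ members. For every integer $r\ge1$, there is a Gaussian distribution $\hat\gamma$, computed from $n+r$ members and independent randomness by a rule depending on $\pi$, such that
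\[
\E\,\mathrm{R}_\alpha(\gamma_T\,\|\,\hat\gamma)\le\Big(1+\frac{43}{(1-\alpha)r}\Big)D
\qquad\text{for all }\alpha\in(0,1).
\]
\end{theorem}

This theorem bounds the risk only. It makes no assertion about size.

\subsection{The smallest student for a random DLF teacher}\label{sec:wishart}

Our comparison turns lower bounds for Gaussian students into lower bounds for all students. For real $\nu\ge m$, define
\[
D_\nu=\frac12\sum_{i=0}^{m-1}\Big\{\log\frac{\nu}{2}-\psi\Big(\frac{\nu-i}{2}\Big)\Big\},\qquad
Z_\nu=\Gamma_m\Big(\frac\nu2\Big)\Big(\frac{2e}{\nu}\Big)^{\nu m/2},\qquad
\cE_\nu=\log Z_\nu+\nu D_\nu,
\]
where $\psi$ is the digamma function and $\Gamma_m$ is the multivariate gamma function. Let $\cE(\Sigma)$ be the differential entropy of $\Sigma$ with respect to the measure $(\det\Sigma)^{-(m+1)/2}d\Sigma$ on positive definite matrices.

\begin{theorem}\label{thm:wishart}
\begin{enumerate}
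\item[(i)] Assume \eqref{eq:int}, and suppose that $\Sigma$ has a density with finite $\cE(\Sigma)$. Every student with risk at most $D_\nu$ has size at least $\cE(\Sigma)-\cE_\nu-43D_\nu$.
\item[(ii)] Let $\mu=0$ and $\Sigma=n^{-1}\sum_{i=1}^n\phi_i\phi_i^\top$. Here $n\ge m$, the $\phi_i$ are independent $\cN(0,\Sigma_0)$ vectors, and $\Sigma_0$ is a fixed positive definite matrix. For an integer $q\ge1$, put $R_q=\cE_n-\cE_{n+q}$. The infimum $s^*$ of the sizes of all students with risk at most $D_{n+q}$ satisfies
\[
R_q-43D_{n+q}\le s^*\le R_q+\log(R_q+1)+5 .
\]
The upper bound is met by a Gaussian student whose covariances have the form
\begin{equation}\label{eq:factor}
\Big(1+\frac qn\Big)\big(\Sigma_0-\Phi\Phi^\top\big),\qquad \Phi\in\R^{m\times q}.
\end{equation}
\item[(iii)] In the setting of (ii), let $m\to\infty$, $n/m\to a\ge1$ and $(n+q)/m\to b\in(a,\infty)$. Then
\[
\frac{D_{n+q}}{m}\to\frac12\Big\{1-(b-1)\log\frac{b}{b-1}\Big\},\qquad
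\frac{s^*}{m^2}\to\frac12\int_a^b\Big(u\log\frac{u}{u-1}-1\Big)du .
\]
\end{enumerate}
\end{theorem}

The teacher in (ii) is a DLF model with $n$ random factors. It is also the Gaussian distribution fitted to $n$ centered draws of a Gaussian process. For this teacher, no flow, mixture or multi-head student improves the leading constant attained with $q$ factors. Note that the factors in \eqref{eq:factor} are subtracted from an inflated base covariance, whereas the DLF covariance is $\Phi\Phi^\top$.

\subsection{Comparison with other results}

\paragraph{Comparison with the case of known covariance}
When only the mean is random, one member can serve as the supplement. The I--MMSE relation \cite{gsv} shows that plugging in the resulting posterior mean has risk at most $I(T;f)$. The new content of Theorem~\ref{thm:main} is the case of a random covariance, which is where the uncertainty of the teacher is represented.

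\paragraph{Comparison with metric entropy bounds}
Mutual information is classically bounded above by KL covering quantities and below by Hellinger quantities \cite{haussler,yang}. Matching the two requires the divergences to be comparable, which fails uniformly over Gaussian families. Such comparisons also lose constant factors in the risk. Theorem~\ref{thm:main} needs no comparability and preserves the risk exactly.

\paragraph{Comparison with entropy methods}
Rotating two copies of a random vector is a standard way to prove Gaussian optimality \cite{geng}. Revealing samples to reduce dependence is the pinning method \cite{montanari,rt}, and posterior replicas are also used for memory bounds in \cite{openai2}. Lemma~\ref{lem:sum} is modeled on the entropic Balog--Szemer\'edi--Gowers lemma \cite{tao}. The choice between conditioning and summing is inspired by the proof of Marton's conjecture \cite{ggmt}.

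The usual sumset inequalities lose a multiple of $m$ when applied to Gaussian vectors. Our two additional ingredients are a configuration that uses only orthogonal changes of variables, which avoids this loss, and the halving of the price of information.

\section{Application to online Bayesian learning}

Park et al.\ \cite{park} suggest distilling the posterior from old data and using the student as the prior for new data. See \cite{ohn} for rates of online learning with approximate posteriors. A student with small risk for $f$ need not be the best student for a particular likelihood, so this use requires a stronger comparison.

Let $\cK$ be a Markov kernel that generates new data $Y$ from $f$. Write $\cK Q$ for the distribution of $Y$ when $f\sim Q$.

\begin{theorem}\label{thm:online}
Assume \eqref{eq:int}, and consider a student with code $M$, size $s$ and risk $D$. For every $\lambda>0$, there is a Gaussian student $\hat\gamma$ of size at most $s+D/\lambda+44D+10$ with the following property. For every Markov kernel $\cK$ and every distribution $P_M$ of $Y$ chosen from the original code,
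\[
\E\,\KL(\cK\gamma_T\,\|\,\cK\hat\gamma)\le\E\,\KL(\cK\gamma_T\,\|\,P_M)+\lambda(44D+10).
\]
\end{theorem}

The same $\hat\gamma$ works for all kernels. For example, $Y$ can be a sequence of regression responses or softmax labels, observed at design points chosen adaptively by a fixed policy. If $\gamma_T$ is the exact posterior from old data, the left side is the cumulative excess log loss of Bayesian prediction with prior $\hat\gamma$. The last term does not grow with the amount of new data. For $D\ge1$, the choice $\lambda=D^{-1/2}$ gives an additional size of $O(D^{3/2})$ and an additional total loss of $O(D^{1/2})$.

\section{Conclusion}

For Gaussian teachers, non-Gaussian students can save at most $44D+9$ nats at risk $D$. This justifies the Gaussian form of the student even when it is much smaller than the teacher. It also allows the optimal size over all students to be computed in a natural example.

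Several questions remain. First, our codebooks are not claimed to be efficiently computable or representable by a small DNN, and the factor structure is proved only in Theorem~\ref{thm:wishart}. Second, we do not know whether Theorem~\ref{thm:members} extends to the KL divergence itself. Third, Theorem~\ref{thm:online} covers one distillation followed by Bayesian updating. We have not analyzed repeated distillation or non-Gaussian teachers.

\appendix
\section{Theoretical results}

\paragraph{Notation}
We write $h$ for differential entropy with respect to Lebesgue measure and $I$ for mutual information. For a random variable $V$, the conditional distribution of $T$ given $V$ is $\pi_V$. A \emph{message} is a finite-valued random variable jointly distributed with $T$. Fresh members are independent of codes and messages given $T$.

\subsection{Problem formulation}

Let $p_\pi=\E\gamma_T$ be the marginal distribution of a member, and let $\gamma_\pi$ be the Gaussian distribution with the same mean and covariance. The smallest risks of an unrestricted student and of a Gaussian student with constant code are
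\[
D(\pi)=\E\,\KL(\gamma_T\,\|\,p_\pi)=I(T;f),\qquad G(\pi)=\E\,\KL(\gamma_T\,\|\,\gamma_\pi).
\]
The matrix
\[
S_T=\begin{pmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{pmatrix}
\]
determines $T$ and satisfies $\det S_T=\det\Sigma$. Since $\log\gamma_\pi$ is quadratic,
\begin{equation}\label{eq:G}
G(\pi)=\tfrac12\big(\log\det\E S_T-\E\log\det S_T\big),\qquad
G(\pi)-D(\pi)=\KL(p_\pi\,\|\,\gamma_\pi).
\end{equation}
Condition \eqref{eq:int} says that $\tr S_T$ and $\log\det S_T$ are integrable. It is preserved by conditioning on an event of positive probability.

Put $D(T\mid V)=\E D(\pi_V)$ and $G(T\mid V)=\E G(\pi_V)$. A student with code $M$ has risk at least $D(T\mid M)$, and the best Gaussian student with this code has risk $G(T\mid M)$. For $\lambda>0$, define
\[
F_\lambda(\pi)=\inf_W\big\{\lambda I(T;W)+G(T\mid W)\big\},
\]
where $W$ ranges over messages. Finally, for members $f,f_1,f_2,\dots$ of the same teacher, let
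\[
\kappa_j=I(f;f_1,\dots,f_j).
\]
This sequence is nondecreasing in $j$.

\subsection{Results}

\begin{theorem}\label{thm:core}
Under \eqref{eq:int}, $F_\lambda(\pi)\le(1+42\lambda)D(\pi)$ for every $\lambda>0$.
\end{theorem}

\begin{corollary}\label{cor:message}
Under \eqref{eq:int}, the following hold.
\begin{enumerate}
\item[(i)] Some message $W$ satisfies $I(T;W)\le43D(\pi)$ and $G(T\mid W)\le D(\pi)$.
\item[(ii)] Some message $W$ satisfies $H(W)\le44D(\pi)+9$ and $G(T\mid W)\le D(\pi)$.
\end{enumerate}
\end{corollary}

\subsection{Auxiliary Lemmas}

In Lemmas~\ref{lem:pin}--\ref{lem:mean}, the distribution $\pi$ has finite support, so all entropies that appear are finite. We abbreviate $D(\pi)$ to $D$.

\begin{lemma}[Revealing members]\label{lem:pin}
Suppose that $F_\lambda(\pi')\le KD(\pi')+\Delta$ for every distribution $\pi'$ on the support of $\pi$. Then, for every $j\ge1$,
\[
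F_\lambda(\pi)-KD\le j\lambda D-K\kappa_j+\Delta .
\]
\end{lemma}

\begin{proof}
Messages correspond to finite convex decompositions $\pi=\E\pi_W$, and $I(T;W)=H(\pi)-\E H(\pi_W)$. Thus $F_\lambda-\lambda H$ is the convex envelope of the continuous function $G-\lambda H$ on a simplex. For $V=(f_1,\dots,f_j)$, Jensen's inequality gives
\[
F_\lambda(\pi)\le\lambda I(T;V)+\E F_\lambda(\pi_V).
\]
Members are independent given $T$, so $I(T;V)\le jD$ and $D(T\mid V)=I(T;f\mid V)=D-\kappa_j$. Applying the hypothesis to $\pi_V$ completes the proof.
\end{proof}

The next two lemmas concern centered teachers and use the following construction. Draw a teacher and two of its members $f_1,f_2$. Given $(f_1,f_2)$, draw $\Sigma_1,\Sigma_2$ independently from the posterior. Then draw $x\sim\cN(0,\Sigma_1)$ and $y\sim\cN(0,\Sigma_2)$ independently. Each of $(\Sigma_1,f_1,f_2,x)$ and $(\Sigma_2,f_1,f_2,y)$ is distributed as a teacher together with three of its members. Let $\bar\pi$ be the distribution of $\bar\Sigma=(\Sigma_1+\Sigma_2)/2$. It also has finite support.

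\begin{lemma}[Entropy of the sum]\label{lem:sum}
For centered teachers,
\[
h\Big(\frac{x+y}{\sqrt2}\Big)\le h(f)+5\kappa_2 .
\]
\end{lemma}

\begin{proof}
Write $h_0=h(f)$. The vectors $x,y$ are independent given $(f_1,f_2)$, so
\begin{equation}\label{eq:joint}
h(f_1,f_2,x,y)=(2h_0-\kappa_1)+2(h_0-\kappa_2)\ge4h_0-3\kappa_2,
\qquad I(x,y;f_1,f_2)\le2\kappa_2 .
\end{equation}
Define
\[
u=\frac{x+y}{\sqrt2},\qquad v=\frac{x-y}{\sqrt2},\qquad
A_\pm=\frac{u\pm f_1}{\sqrt2},\qquad B_\pm=\frac{v\pm f_2}{\sqrt2}.
\]
For signs $a,b\in\{+1,-1\}$,
\[
\frac{A_a+B_b}{\sqrt2}=\frac{x}{\sqrt2}+\frac{af_1+bf_2}{2},\qquad
\frac{A_a-B_b}{\sqrt2}=\frac{y}{\sqrt2}+\frac{af_1-bf_2}{2}.
\]
Each right side combines three members of one centered teacher, with coefficients whose squares sum to one. Hence each has the same distribution as $f$. Orthogonal transformations preserve entropy, so
\begin{equation}\label{eq:pairs}
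h(A_a,B_b)\le2h_0\qquad\text{for all signs }a,b.
\end{equation}

The tuple $(A_+,A_-,B_+,B_-)$ is an orthogonal transformation of $(f_1,f_2,x,y)$. By \eqref{eq:joint} and \eqref{eq:pairs},
\[
I\big((A_+,B_-);(A_-,B_+)\big)\le3\kappa_2 .
\]
In particular, $I(A_+;B_+)\le3\kappa_2$ and $I(A_-;B_-)\le3\kappa_2$. Using \eqref{eq:pairs} again, we get $h(A_a)+h(B_a)\le2h_0+3\kappa_2$ for both signs. Therefore
\[
h(u,f_1)+h(v,f_2)=h(A_+,A_-)+h(B_+,B_-)\le4h_0+6\kappa_2 .
\]
By the second part of \eqref{eq:joint}, $h(u,f_1)\ge h(u)+h_0-2\kappa_2$, and likewise for $(v,f_2)$. It follows that $h(u)+h(v)\le2h_0+10\kappa_2$. Finally, $u$ and $v$ both have distribution $\cN(0,\bar\Sigma)$ given $(\Sigma_1,\Sigma_2)$, so $h(u)=h(v)$.
\end{proof}

\begin{lemma}[Halving the price]\label{lem:half}
For centered teachers, let $\theta=\frac12\E(\log\det\bar\Sigma-\log\det\Sigma_1)$. Then $\theta\ge0$,
\[
\theta+D(\bar\pi)\le D+5\kappa_2,\qquad\text{and}\qquad
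F_\lambda(\pi)\le\lambda D+\theta+F_{\lambda/2}(\bar\pi).
\]
\end{lemma}

\begin{proof}
Concavity of $\log\det$ gives $\theta\ge0$. The vector $u=(x+y)/\sqrt2$ is a member of the teacher $\bar\Sigma$, so $\theta+D(\bar\pi)=D+h(u)-h(f)$. The first inequality follows from Lemma~\ref{lem:sum}.

Let $W$ be a message for $\bar\pi$, generated from $\bar\Sigma$ alone. We can also use it as a message about $\Sigma_1\sim\pi$. The joint distribution of $(\Sigma_1,\Sigma_2,W)$ is symmetric in $\Sigma_1$ and $\Sigma_2$. Hence $\E[\Sigma_1\mid W]=\E[\bar\Sigma\mid W]$, and \eqref{eq:G} gives
\[
G(\Sigma_1\mid W)=G(\bar\Sigma\mid W)+\theta .
\]
By the same symmetry and the chain rule,
\[
2I(\Sigma_1;W)=I(\Sigma_1,\Sigma_2;W)+I(\Sigma_1;\Sigma_2)-I(\Sigma_1;\Sigma_2\mid W)\le I(\bar\Sigma;W)+2D .
\]
Here we used $I(\Sigma_1;\Sigma_2)\le I(\Sigma_1;f_1,f_2)\le2D$. Combining the two displays and taking the infimum over $W$ proves the second inequality.
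\end{proof}

\begin{lemma}[Removing the mean]\label{lem:mean}
Let $\pi^\circ$ be the distribution of the centered teacher $\cN(0,S_T)$ on $\R^{m+1}$. Let $g\sim\cN(0,1)$ and $J=\lceil g^2\rceil$. Then
\[
F_\lambda(\pi^\circ)=F_\lambda(\pi),\qquad D(\pi^\circ)\le D+\E[2J\kappa_{J+2}].
\]
\end{lemma}

\begin{proof}
The equality follows from \eqref{eq:G}. For $a\ge0$, let $f^{(a)}\sim\cN(\sqrt a\,\mu,\Sigma)$ given $T$, and put $\iota(a)=I(T;f^{(a)})$. A member of $\cN(0,S_T)$ has the form $(g\mu+\Sigma^{1/2}z,\,g)$ with $z\sim\cN(0,\Id_m)$. Conditioning on its last coordinate gives $D(\pi^\circ)=\E\iota(g^2)$.

Define
\[
\varphi(a)=\iota(a)-(1-a)\iota(0)-a\iota(1).
\]
Then $\varphi(0)=\varphi(1)=0$ and $D(\pi^\circ)=D+\E\varphi(g^2)$. Also, $\varphi$ is bounded on $[0,1]$ because $0\le\iota\le H(\pi)$.

Take $f^{(a)}$ and $f^{(b)}$ independent given $T$. If $a+b=a'+b'$, a rotation of this pair produces the corresponding pair for $(a',b')$. Thus
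\[
I(T;f^{(a)},f^{(b)})=\iota(a)+\iota(b)-I(f^{(a)};f^{(b)})
\]
depends only on $a+b$, and
\begin{equation}\label{eq:affine}
\varphi(a)+\varphi(b)\le\varphi(a')+\varphi(b')+I(f^{(a)};f^{(b)}).
\end{equation}
For an integer $j\ge2$ and $a\le j$, we can write $f^{(a)}=\sum_{i=1}^jw_if_i$ with $\sum w_i^2=1$ and $\sum w_i=\sqrt a$. If $b\le2$, we can similarly obtain $f^{(b)}$ from two other members. By the chain rule, the last term of \eqref{eq:affine} is then at most $\kappa_j+\kappa_{j+1}\le2\kappa_{j+1}$.

For $a\in[0,1]$, apply \eqref{eq:affine} with $b=a$. Take $(a',b')=(2a,0)$ if $a\le1/2$, and $(a',b')=(2a-1,1)$ otherwise. This gives $2\varphi(a)\le\sup_{[0,1]}\varphi+2\kappa_3$, so $\sup_{[0,1]}\varphi\le2\kappa_3$.

For $a\in(j-1,j]$ with $j\ge2$, take $b=0$ and $(a',b')=(a-1,1)$. This gives $\varphi(a)\le\varphi(a-1)+2\kappa_{j+1}$. By induction, $\varphi(a)\le2j\kappa_{j+2}$ whenever $a>0$ and $j=\lceil a\rceil$. Taking $a=g^2$ completes the proof.
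\end{proof}

The last lemma converts information into storage. It holds for random variables on Polish spaces.

\begin{lemma}\label{lem:code}
Let $i=I(T;V)<\infty$, and let $\ell\ge0$ satisfy $\E\ell(T,V)<\infty$. There are a discrete code $W$ and a map $v$ into the range of $V$ such that
\[
\E\ell(T,v(W))=\E\ell(T,V),\qquad H(W)\le i+\log(i+1)+5 .
\]
If $V$ is finite-valued, so is $W$.
\end{lemma}

\begin{proof}
The strong functional representation lemma \cite[Theorem 1]{li} provides a variable $U$ independent of $T$ and a function $\chi$ such that $(T,\chi(T,U))$ has the distribution of $(T,V)$ and, in nats,
\[
H(\chi(T,U)\mid U)\le i+\log(1+i/\log2)+4\log2 .
\]
Associate with each value $u$ the point $\big(H(\chi(T,u)),\,\E\ell(T,\chi(T,u))\big)\in\R^2$. By Carath\'eodory's theorem, the mean of these points is a convex combination of at most three of them. Choose among the three values of $u$ with these weights, independently of $T$. Let $W$ record the choice and $\chi(T,u)$. The choice adds at most $\log3$ to the entropy, and $\log(1/\log2)+4\log2+\log3<5$.
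\end{proof}

\subsection{Proofs}

\paragraph{Proof of Theorem~\ref{thm:core}}
\begin{proof}
We treat centered teachers, general means and general distributions in turn.

\textbf{Centered teachers with finite support.}
Fix a compact convex set $\cC$ of positive definite matrices, and define
\[
\Delta(\lambda)=\sup_\pi\big\{F_\lambda(\pi)-(1+22\lambda)D(\pi)\big\},
\]
where $\pi$ ranges over finitely supported distributions on $\cC$. This supremum is finite because $F_\lambda\le G$ and $\log\det$ is bounded on $\cC$.

Fix such a $\pi$, and put $K=1+22\lambda$. Lemma~\ref{lem:pin} with $j=2$ gives
\begin{equation}\label{eq:one}
F_\lambda(\pi)-KD\le2\lambda D-K\kappa_2+\Delta(\lambda).
\end{equation}
By convexity, $\bar\pi$ is supported on $\cC$. Lemma~\ref{lem:half}, including $\theta\ge0$, gives
\begin{align*}
F_\lambda(\pi)&\le\lambda D+\theta+(1+11\lambda)D(\bar\pi)+\Delta(\lambda/2)\\
&\le\lambda D+(1+11\lambda)(D+5\kappa_2)+\Delta(\lambda/2).
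\end{align*}
Therefore
\begin{equation}\label{eq:two}
F_\lambda(\pi)-KD\le-10\lambda D+5K\kappa_2+\Delta(\lambda/2).
\end{equation}
Adding five times \eqref{eq:one} to \eqref{eq:two} cancels the terms in $D$ and $\kappa_2$ on the right. Taking the supremum over $\pi$, we obtain $6\Delta(\lambda)\le5\Delta(\lambda)+\Delta(\lambda/2)$. Hence
\[
\Delta(\lambda)\le\Delta(\lambda/2)\le\Delta(\lambda/4)\le\cdots .
\]

Given $\eta>0$, partition $\cC$ into $N$ cells of small diameter, and let $W$ identify the cell containing $\Sigma$. By uniform continuity of $\log\det$, the diameter can be chosen so that $G(T\mid W)\le\eta$ for all $\pi$. Then $\Delta(\lambda')\le\lambda'\log N+\eta$ for every $\lambda'>0$. Letting $\lambda'=2^{-k}\lambda\to0$ and then $\eta\to0$ gives $\Delta(\lambda)\le0$. Since $\cC$ was arbitrary, $F_\lambda(\pi)\le(1+22\lambda)D(\pi)$ for all centered teachers with finite support, in every dimension.

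\textbf{General means with finite support.}
Fix a finite set of teachers, and put $K=1+42\lambda$. Let $\Delta$ be the supremum of $F_\lambda(\pi)-KD(\pi)$ over distributions on this set. It is finite. Applying the first step to $\pi^\circ$ and using Lemma~\ref{lem:mean},
\[
F_\lambda(\pi)-KD\le-20\lambda D+K\,\E[2J\kappa_{J+2}].
\]
Put $w=\E[2J]$, and note that $\E[2J(J+2)]\le2\E[(g^2+1)(g^2+3)]=20$. Multiplying Lemma~\ref{lem:pin} for $j=J+2$ by $2J$ and taking expectations gives
\[
w\{F_\lambda(\pi)-KD\}\le20\lambda D-K\,\E[2J\kappa_{J+2}]+w\Delta .
\]
Adding the last two displays and taking the supremum yields $(1+w)\Delta\le w\Delta$. Thus $\Delta\le0$.

\textbf{General distributions.}
Let $U_k$ be finite-valued functions of $T$ whose $\sigma$-fields increase to $\sigma(T)$. Let $T_k$ be the teacher with $S_{T_k}=\E[S_T\mid U_k]$, and let $\pi_k$ be its distribution. By martingale convergence, $S_{T_k}\to S_T$ almost surely. Moreover,
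\[
\E[\log\det S_T\mid U_k]\le\log\det S_{T_k}\le\E[\tr S_T\mid U_k].
\]
Hence $\log\det S_{T_k}$ is uniformly integrable, and $G(T\mid U_k)\to0$.

If $W$ is generated from $T_k$ alone, then $I(T;W)=I(T_k;W)$ and $\E[S_T\mid W]=\E[S_{T_k}\mid W]$. By \eqref{eq:G}, $G(T\mid W)=G(T_k\mid W)+G(T\mid U_k)$. The previous step now gives
\[
F_\lambda(\pi)\le(1+42\lambda)D(\pi_k)+G(T\mid U_k).
\]
We have $\gamma_{\pi_k}=\gamma_\pi$ and $G(\pi_k)\le G(\pi)$, and $p_{\pi_k}$ converges weakly to $p_\pi$. By \eqref{eq:G} and lower semicontinuity of the KL divergence,
\[
\limsup_kD(\pi_k)\le G(\pi)-\KL(p_\pi\,\|\,\gamma_\pi)=D(\pi).
\]
Letting $k\to\infty$ completes the proof.
\end{proof}

\paragraph{Proof of Corollary~\ref{cor:message}}
\begin{proof}
Write $D=D(\pi)$. If $D=0$, the teacher is almost surely constant, so assume $D>0$. Let $\mathcal A$ be the set of pairs $(i,e)$ such that some message satisfies $I(T;W)\le i$ and $G(T\mid W)\le e$. This set is closed under increasing either coordinate. It is convex, because we can choose between two messages with an independent coin and include the coin in the message.

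Suppose that $(42D,D)$ is not in the closure of $\mathcal A$. By separation, there are $a,b\ge0$ such that
\[
\inf_{(i,e)\in\mathcal A}(ai+be)>42aD+bD .
\]
If $a,b>0$, this contradicts Theorem~\ref{thm:core} with $\lambda=a/b$. The case $b=0$ is excluded by a constant message, and the case $a=0$ is excluded by $G(T\mid U_k)\to0$. Hence $(42D+\eta,D+\eta)\in\mathcal A$ for every $\eta>0$.

Choose $k$ with $G(T\mid U_k)\le D/2$, and choose $t\in(0,1)$ with $tH(U_k)\le D/2$. Put $\eta=tD/2$. Use $U_k$ with probability $t$, and otherwise use a message for the pair $(42D+\eta,D+\eta)$. This proves (i).

For (ii), apply Lemma~\ref{lem:code} to this message with $\ell(T,w)=\KL(\gamma_T\,\|\,\gamma_{\pi_w})$. The entropy bound follows from $\log(43D+1)\le D+4$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}}
\begin{proof}
For each value of the code $M$, generate $W$ by applying Corollary~\ref{cor:message}(ii) to $\pi_M$. Since $D(T\mid M)\le D$, we obtain
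\[
H(M,W)=H(M)+H(W\mid M)\le s+44D+9,\qquad G(T\mid M,W)\le D .
\]
The Gaussian student with code $(M,W)$ and distribution $\gamma_{\pi_{M,W}}$ has the required properties.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
Let $\gamma_T=\cN(LU,1)$, where $U$ is uniform on $\{1,\dots,J\}$ and $L>1$. The student $p_\pi$ has size $0$ and risk $I(U;f)\le\log J$.

By \eqref{eq:G}, a Gaussian student with code $M$ has risk at least $\frac12\E\log\{1+L^2\operatorname{Var}(U\mid M)\}$. If this is at most $\log J$, Markov's inequality gives
\[
\mathbb P\big\{\operatorname{Var}(U\mid M)>1/L\big\}\le\frac{2\log J}{\log L}.
\]
The entropy of a distribution on $\{1,\dots,J\}$ tends to zero with its variance. For large $L$, all such students therefore satisfy $H(U\mid M)\le\eta$, and so $H(M)\ge I(U;M)\ge\log J-\eta$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:members}}
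\begin{proof}
Applying Corollary~\ref{cor:message}(i) to each $\pi_M$ gives $W$ with $I(T;W\mid M)\le43D$ and $G(T\mid M,W)\le D$. Write $\gamma_{M,W}=\gamma_{\pi_{M,W}}$, and let $V=(f_1,\dots,f_r)$ be fresh members. Using independent randomness, draw $W'$ from the conditional distribution of $W$ given $(M,V)$. Set $\hat\gamma=\gamma_{M,W'}$.

The triples $(M,W',V)$ and $(M,W,V)$ have the same distribution. Hence the log-likelihood ratio $L=\sum_{i=1}^r\{\log\gamma_T(f_i)-\log\hat\gamma(f_i)\}$ satisfies $\E L=rG(T\mid M,W)\le rD$. Also, $W'$ is independent of $T$ given $(M,V)$, so
\[
I(W';V\mid M,T)\le I(W';V\mid M)=I(W;V\mid M)\le I(W;T\mid M)\le43D .
\]

We finish with a standard change of measure, as in \cite{zhang}. Given $(M,T,W')$, apply the Donsker--Varadhan inequality to $-(1-\alpha)L$, with reference distribution $\gamma_T^{\otimes r}$ for $V$. Under this reference distribution, $e^{-(1-\alpha)L}$ has mean $\exp\{-(1-\alpha)r\,\mathrm{R}_\alpha(\gamma_T\,\|\,\hat\gamma)\}$. Averaging gives
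\[
(1-\alpha)r\,\E\,\mathrm{R}_\alpha(\gamma_T\,\|\,\hat\gamma)\le(1-\alpha)\E L+I(W';V\mid M,T)\le(1-\alpha)rD+43D .\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:wishart}}
\begin{proof}
Write $\ell(\Sigma,C)=\KL(\cN(0,\Sigma)\,\|\,\cN(0,C))$. With respect to $(\det\Sigma)^{-(m+1)/2}d\Sigma$, the Wishart distribution with $\nu$ degrees of freedom and mean $C$ has density
\[
w_\nu(\Sigma\mid C)=Z_\nu^{-1}e^{-\nu\ell(\Sigma,C)} .
\]
The formula for the expected log determinant of a Wishart matrix gives $\E\ell(\Sigma,C)=D_\nu$ under this density. Its entropy is therefore $\cE_\nu$ for every $C$.

\textbf{Lower bound.}
Consider a student of size $s$ and risk at most $D_\nu$. Applying Corollary~\ref{cor:message}(i) to each $\pi_M$ gives $V=(M,W)$ with $I(T;V)\le s+43D_\nu$ and $G(T\mid V)\le D_\nu$. Let $C_V$ be the covariance of $\gamma_{\pi_V}$. Dropping the nonnegative contribution of the means gives $\E\ell(\Sigma,C_V)\le D_\nu$. As in Shannon's lower bound \cite{shannon}, conditional entropy is at most cross-entropy, so
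\[
I(T;V)\ge I(\Sigma;V)\ge\cE(\Sigma)+\E\log w_\nu(\Sigma\mid C_V)\ge\cE(\Sigma)-\cE_\nu .
\]
This proves (i). The teacher in (ii) satisfies \eqref{eq:int} and has $\cE(\Sigma)=\cE_n$, so the lower bound in (ii) follows.

\textbf{Upper bound.}
By a linear change of coordinates, assume $\Sigma_0=\Id_m$. Put $\nu=n+q$, and let $X$ be an $m\times\nu$ standard Gaussian matrix. In its polar decomposition $X=S^{1/2}O$, the matrix $S=XX^\top$ is independent of $O$, and $O$ is uniform among matrices with orthonormal rows. Split $O=(O_1,\Phi)$ into $n$ and $q$ columns. Define
\[
B=O_1O_1^\top=\Id_m-\Phi\Phi^\top,\qquad C=\frac\nu nB,\qquad \Sigma=\frac1nB^{1/2}SB^{1/2}.
\]
The matrix $B$ is almost surely positive definite because $n\ge m$.

The matrix $\Sigma$ has the same eigenvalues as $S^{1/2}BS^{1/2}/n=X_1X_1^\top/n$, where $X_1$ consists of the first $n$ columns of $X$. Both matrices have orthogonally invariant distributions. Hence $\Sigma$ has the distribution of the teacher. Given $C$, it has density $w_\nu(\cdot\mid C)$, so
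\[
I(\Sigma;C)=\cE_n-\cE_\nu=R_q,\qquad \E\ell(\Sigma,C)=D_\nu .
\]
Lemma~\ref{lem:code} with $V=C$ gives the required student. Its covariances are values of $C$, and so have the form \eqref{eq:factor}.

\textbf{Limits.}
Since $\psi(t)=\log t+O(1/t)$ for $t\ge1/2$, a Riemann sum gives
\[
\frac{D_{um}}{m}\to\delta(u):=-\frac12\int_0^1\log\Big(1-\frac tu\Big)dt=\frac12\Big\{1-(u-1)\log\frac{u}{u-1}\Big\}
\]
for $u\ge1$, with $\delta(1)=1/2$. The convergence is uniform in $u$. Differentiating the normalizing integral of $w_\nu$ gives $(\log Z_\nu)'=-D_\nu$. Thus
\[
R_q=nD_n-(n+q)D_{n+q}+\int_n^{n+q}D_t\,dt .
\]
Dividing by $m^2$ and integrating by parts in the limit, $R_q/m^2\to-\int_a^bu\,\delta'(u)\,du$. This is the integral in (iii). Both error terms in (ii) are $O(m)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:online}}
\begin{proof}
First suppose that $M$ is constant, so that $D(\pi)\le D$. Let $\Psi$ be the infimum of $\lambda H(W)+G(T\mid W)$ over messages, and choose $W$ within $\lambda$ of this infimum. Corollary~\ref{cor:message}(ii) gives $\Psi\le D+\lambda(44D+9)$, so
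\[
H(W)\le D/\lambda+44D+10 .
\]
We can refine $W$ by applying Corollary~\ref{cor:message}(ii) to each $\pi_W$. Since $D(T\mid W)\le D$, this shows that
\[
\lambda H(W)+G(T\mid W)-\lambda\le\Psi\le\lambda H(W)+D(T\mid W)+\lambda(44D+9).
\]
Hence $G(T\mid W)-D(T\mid W)\le\lambda(44D+10)$.

For a general code, apply this argument to each $\pi_M$, with $D(\pi_M)$ in place of $D$, and average. Put $V=(M,W)$ and $\hat\gamma=\gamma_{\pi_V}$. The code $V$ has the stated size, and \eqref{eq:G} gives
\[
\E\,\KL(p_{\pi_V}\,\|\,\hat\gamma)\le\lambda(44D+10).
\]

Generate $Y$ from a fresh member through $\cK$. Then
\[
\E\,\KL(\cK\gamma_T\,\|\,\cK\hat\gamma)=I(T;Y\mid V)+\E\,\KL(\cK p_{\pi_V}\,\|\,\cK\hat\gamma).
\]
By data processing, the second term is at most $\lambda(44D+10)$. Since $Y$ is independent of $V$ given $T$, the first term satisfies
\[
I(T;Y\mid V)\le I(T;Y\mid M)\le\E\,\KL(\cK\gamma_T\,\|\,P_M).\qedhere
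\]
\end{proof}

\end{document}
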